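# THE PRICE OF SHARING A CLASSIFIER: EXACT PAYER BOUNDS FOR GIBBS SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that selects classifiers from reported values uses payments to keep the reports truthful. Under Gibbs selection, normalized universal truthfulness fixes the law of each payment, but not how many people pay at once. At temperature proportional to the number $n$ of participants, Anonymous (2026) reduced a high quantile of this count on a balanced instance from linear to order $\log n/\log\log n$ by deploying $n$ independent classifiers. We determine how far the count can be reduced. For values in $[0,V]$ and temperature $T$, consider normalized, universally truthful implementations of the exact Gibbs rule. The smallest almost-sure bound on the number of payers that is attainable for every finite library is exactly
$$1+\big\lceil (n-1)(1-e^{-V/T})\big\rceil$$
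when everyone receives the same classifier, and exactly
$$\big\lceil n\tanh(V/4T)\big\rceil$$
when classifiers may differ. For $T=n\tau$ both are bounded in $n$. For large $n$, neither can be lowered by allowing failure probability $n^{-c}$ with $c>1$. When $V\ll T\ll nV$, the corresponding optimal bounds on total payment are asymptotically $nV^2/(2T)$ and $nV^2/(8T)$. The shared mechanism rests on an exact decomposition of the exponential weight into random quorum tests.

## 1 INTRODUCTION

A deployed classifier serves many people, and they may attach different values to being served correctly. Accuracy auctions elicit these values and charge each participant the smallest report that would have secured a correct prediction (Sadi et al., 2026). A participant therefore pays only if their own report was needed.

Anonymous (2026) studied these payments when the classifier is drawn from a Gibbs distribution over a fixed library. Once this rule is chosen, normalized universal truthfulness determines every individual payment law. The designer controls only the dependence between participants. On a balanced two-class instance with $T=n\tau$, that paper shows that a shared classifier with equal billing makes half of the population pay with probability $\Theta(1/n)$. Its Blockwise Accuracy Auctions (BAA) avoid this event by giving different participants independently drawn classifiers.

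This leaves two questions. Must the platform give up a common classifier to avoid large bills? And how few payers can any implementation guarantee?

We answer both for the worst case over libraries (Table 1). A single classifier suffices for a bound that holds for every seed and every report profile. Our *quorum auction* proposes classifiers in random order and accepts the first one that enough of its beneficiaries endorse. Only the members of one quorum can be charged. The main step is to reproduce the Gibbs weight exactly with quorums of bounded size. The usual expansions of the exponential use groups of Poisson or binomial size. We give a decomposition whose quorum size matches a second-moment lower bound for every $n$, $V$ and $T$.

**Table 1:** Number of payers at $T=n\tau$, for fixed $V,\tau$ and $c>1$, and large even $n$. The first two rows are from Anonymous (2026). All rows have the same individual payment laws.

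| Implementation | Classifiers | Payers | Scope |
|---|---|---|---|
| Shared, equal billing | $1$ | $n/2$ | $1-n^{-c}$ quantile, balanced profile |
| Singleton BAA | up to $n$ | $\sim c\log n/\log\log n$ | $1-n^{-c}$ quantile, balanced profile |
| Quorum auction | $1$ | $\le 1+\lceil V/\tau\rceil$ | every seed, profile and library |
| Staggered auction | up to $n$ | $\le\lceil V/4\tau\rceil$ | every seed, profile and library |

Our contributions are threefold. First, we find the exact worst-case payer count under shared deployment (Section 3). Second, we find it under independent blocks and under unrestricted deployment. Independent blocks never improve on sharing in the worst case, and unrestricted deployment gains at most a factor of four, up to one payer (Section 4). Third, we determine the optimal total payment to first order when $V\ll T\ll nV$, and show that the last two rows of Table 1 are the optimal worst-case quantiles (Section 5).

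## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026). There are $n$ participants and a finite library $H$ of $K$ classifiers. The public indicator $a_i(h)\in\{0,1\}$ records whether $h$ is correct for participant $i$. Participant $i$ has a private value $v_i\in[0,V]$, reports $b_i\in[0,V]$, and has utility $v_ia_i-p_i$, where $p_i$ is the payment.

**Model selection.** For $T>0$, the Gibbs rule is
$$q_b(h)\propto e^{s_b(h)/T},\qquad s_b(h)=\sum_i b_ia_i(h).$$
Let $\alpha_i(t)$ be the probability under $q_{(t,b_{-i})}$ that the classifier is correct for $i$. This function is either constant or of the form $\sigma(\gamma_i+t/T)$, where $\sigma$ is the logistic function. Throughout,
$$r=e^{-V/T},\qquad \theta=1-r,\qquad k_m=1+\lceil(m-1)\theta\rceil. \tag{1}$$
Note that $1\le k_m\le m$ and $k_m\le 2+mV/T$.

**Implementations.** An *implementation* draws a report-independent seed $\omega$. It gives participant $i$ a classifier $h_i(b;\omega)$ and a payment $p_i(b;\omega)$, subject to three requirements:

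- $h_i(b;\omega)$ has law $q_b$ at every profile $b$.
- A zero report pays zero (normalization).
- Truthful reporting is optimal for every $\omega$ and $b_{-i}$ (universal truthfulness).

It is *shared* if $h_1=\dots=h_n$ always. We write $N=\#\{i:p_i>0\}$ and $R=\sum_ip_i$. Probabilities are over the seed.

We use two known facts. First, the last two requirements hold if and only if, for each seed and each $b_{-i}$, correctness is nondecreasing in $b_i$ and the payment is critical (Myerson, 1981). That is, an incorrectly served participant pays zero, and a correctly served one pays
$$p_i=\inf\{t:a_i(h_i(t,b_{-i};\omega))=1\}. \tag{2}$$
Second, every implementation satisfies (Anonymous, 2026, Theorem 1)
$$\Pr(p_i>x)=\alpha_i(b_i)-\alpha_i(x)\qquad(0\le x<b_i). \tag{3}$$
All implementations therefore have the same expected welfare and the same expected payments.

The *balanced profile* has the two constant binary classifiers, $n/2$ participants of each label, and all reports equal to $V$.

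**Quorum auctions.** Suppose each classifier is correct for at most $m$ participants. The choice $m=n$ is always allowed. A *quorum* is a pair $(J,S)$, where $J\ge0$ is an integer and $S\subseteq[m]$. Fix a law $\nu$ on quorums with $\nu(J=0)>0$. A *ticket* has three independent parts:

- a uniformly random classifier $h$;
- a quorum $(J,S)\sim\nu$;
- independent thresholds $t_1,\dots,t_m\in(0,V]$ with distribution function $\phi(t)=(e^{t/T}-1)/(e^{V/T}-1)$.

The participants for whom $h$ is correct occupy the first slots of $[m]$ in index order. Any remaining slots hold dummy reports of zero. A slot *endorses* the ticket if its report is at least its threshold. The ticket is *accepted* if at least $J$ slots of $S$ endorse it.

The seed is an iid sequence of tickets. The auction deploys the classifier on the first accepted ticket and charges critical payments. We discard the null set of sequences containing no ticket with $J=0$, so the outcome is defined at every profile.

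**Proposition 1 (Truthful implementation).** *A quorum auction is normalized and universally truthful, and $N$ is at most the value of $J$ on the first accepted ticket. Its classifier has law $q_b$ provided that*
$$\Pr_{\nu}\big(|S\cap X|\ge J\big)=r^{\,m-|X|}\qquad\text{for every }X\subseteq[m]. \tag{4}$$

Raising a report can only add accepted tickets whose classifiers are correct for the reporter. Any $J$ endorsers suffice to keep the winning ticket accepted, so nobody else is charged. Appendix A gives the proof.

## 3 PAYERS UNDER SHARED DEPLOYMENT

### 3.1 Bounded quorums

One solution of (4) puts each slot in $S$ independently with probability $\theta$ and requires unanimity. Then $J$ is binomial with mean $m\theta$ and can be as large as $m$. The next theorem shows that $J$ never needs to exceed this mean by more than two.

**Theorem 1 (Quorum decomposition).** *For every $m\ge1$ and $\theta\in(0,1)$, some law $\nu$ satisfies (4) and has $J\le k_m$ always.*

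The law is explicit. Put $k=k_m$ and define $d_0,d_1,\dots$ by
$$\sum_{j\ge0}d_ju^j=\frac{(1-\theta u)^{m-1}}{(1-u)^{k-1}}. \tag{5}$$
Then $\nu$ is the following mixture.

| Quorum | Range | Weight |
|---|---|---|
| $J=0$, $S=[m]$ | | $r^m$ |
| $J=j$, $S=[m]$ | $1\le j\le k-1$ | $\theta r^{m-j}$ |
| $J=k$, $S$ uniform of size $k+j$ | $0\le j\le m-k$ | $m\theta d_j\big/\big(k\binom{k+j}{k}\big)$ |

The logarithm of (5) has nonnegative coefficients once $k-1\ge(m-1)\theta$, which makes all the weights nonnegative. For example, $m=4$ and $\theta=1/3$ give $k=2$. The tests "always accept", "one of four", "both of a random pair" and "two of four" receive weights $16/81$, $8/81$, $54/81$ and $3/81$.

### 3.2 A matching lower bound

The same quantity $(m-1)\theta$ limits every shared implementation. For a set $A$ of participants, let $N_A$ and $R_A$ be its payer count and total payment.

**Lemma 1 (Payers occur together).** *Let $A$ be a set of $m\ge1$ participants who have the same correctness under every classifier and who always receive a common classifier. Fix a profile at which they all report $V$, and let $\kappa\in(0,\infty)$ be their odds of being correct. In any implementation, each of the events*
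$$N_A\ge1+(m-1)\theta(1-2\kappa),\qquad R_A\ge\frac{m(V-T\theta)}{1+\kappa} \tag{6}$$
*has positive probability.*

If either of two members pays, removing both reports makes the group incorrect. The Gibbs rule fixes the probability of that change, while (3) fixes each member's probability of paying. Inclusion–exclusion then bounds from below the probability that both pay.

**Theorem 2 (Exact bound under sharing).** *Fix $1\le m\le n$ and $V,T>0$, and consider libraries in which each classifier is correct for at most $m$ participants.*

*(a) Every such library has a shared implementation with $N\le k_m$ for every seed and every profile.*

*(b) For some such library, every shared implementation has $\Pr(N\ge k_m)>0$ when all reports equal $V$.*

Taking $m=n$ gives the first formula in the abstract. The library used for (b) has size exponential in $mV/T$. The bound is also tight or nearly tight for constant classifiers, all of which are population optimal under uniform labels and equal values.

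**Corollary 1 (Constant classifiers).** *Let $n=Km$, let each of $K\ge2$ labels be held by $m$ participants, and let $H$ consist of the $K$ constant classifiers. The quorum auction has $N\le k_m$. For every shared implementation there is a profile at which, with positive probability,*

*(i) $N\ge k_m$, if $K$ is large enough in terms of $m$ and $\theta$;*

*(ii) $N\ge k_m-1$, if $K\ge2m\theta+1$;*

*(iii) $N\ge k_m-\log(mV/T)-4$, if $K=2$, $m\ge2$ and $mV\ge T$.*

On the balanced profile with $T=n\tau$, one shared classifier thus needs at most $1+\lceil V/2\tau\rceil$ payers. The linear count in Theorem 5 of Anonymous (2026) is caused by its equal-billing hypothesis. A quorum auction bills identical participants equally only in distribution.

## 4 PAYERS UNDER SEPARATE DEPLOYMENT

### 4.1 Independent blocks

Fix a partition $I_1,\dots,I_G$ of the participants. An implementation has *independent blocks* if the members of $I_g$ receive a common classifier determined by $b$ and a seed $\omega_g$, and these seeds are independent. BAA is an example.

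**Corollary 2 (Independent blocks).** *With independent blocks, the smallest almost-sure bound on $N$ that is attainable for every library at all profiles is $\sum_g k_{|I_g|}$. This is at least $k_n$.*

For singleton blocks the bound is $n$. Separate classifiers improve the worst case only if their draws are coordinated.

### 4.2 Staggered thresholds

Draw one uniform variable $U\in[0,1)$. Writing $\{\cdot\}$ for the fractional part, set
$$U_i=\{U+i/n\},\qquad \xi_i=\{\alpha_i(V)-U_i\}. \tag{7}$$
The *staggered auction* serves participant $i$ correctly if and only if $\xi_i<\alpha_i(b_i)$. It uses further independent randomness to draw $h_i$ from $q_b$ conditioned on that correctness value, and it charges critical payments.

**Theorem 3 (Exact bound without sharing).** *Fix $n\ge1$ and $V,T>0$.*

*(a) For every library, the staggered auction is an implementation. For every seed, every profile and every $x\in[0,V)$,*
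$$\#\{i:p_i>x\}\le\Big\lceil n\tanh\frac{V-x}{4T}\Big\rceil. \tag{8}$$

*(b) For some library, every implementation has $N\ge\lceil n\tanh(V/4T)\rceil$ with positive probability when all reports equal $V$.*

The shift by $\alpha_i(V)$ does not depend on $b_i$. It ensures that $i$ can pay only when $U_i$ lies in one short arc, which is the same for all participants. Few of the equally spaced points $U_i$ fit in that arc.

Since $\theta=(1+e^{-V/2T})^2\tanh(V/4T)$, we have
$$k_n\le1+4\lceil n\tanh(V/4T)\rceil.$$
The ratio of the two optimal counts tends to four when $V/T\to0$ and $nV/T\to\infty$. At $n=2048$, $V=1$ and $T=0.1n$, the default parameters in the experiments of Anonymous (2026), the counts are $11$ and $3$.

## 5 AGGREGATE PAYMENT RISK

### 5.1 Total payment

Theorem 2 gives $R\le Vk_m$. This can be halved asymptotically by dividing the reporting interval into layers and running one quorum test in each layer.

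**Theorem 4 (Total payment).** *Let $\lambda=mV/T$, where $1\le m\le n$.*

*(a) If each classifier is correct for at most $m$ participants, some shared implementation satisfies*
$$R\le V\big(\lambda/2+\sqrt{2\lambda}+2\big),\qquad N\le\lambda+\sqrt{2\lambda}+2$$
*for every seed and profile. For some such library and profile, every shared implementation has $R\ge\frac{V\lambda}{2}\big(1-\frac{V}{3T}\big)$ with positive probability.*

*(b) The staggered auction always has $R\le V+\frac{nV^2}{8T}$. For some library and profile, every implementation has $R\ge\frac{nV^2}{8T}\big(1-\frac{V^2}{24T^2}\big)$ with positive probability. For even $n$, the balanced profile is such an instance.*

When $V/T\to0$ and $nV/T\to\infty$, the optimal worst-case totals are therefore asymptotic to $nV^2/(2T)$ with sharing and $nV^2/(8T)$ without it.

### 5.2 Optimal quantiles

An event of positive probability could still be negligible. At the confidence levels used for the comparison in Anonymous (2026), the events behind our payer bounds are not.

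**Theorem 5 (Optimal quantiles).** *Fix $V,\tau>0$ and $c>1$, and let $T=n\tau$. Consider the smallest integer $k$ such that every library has an implementation with $\Pr(N>k)\le n^{-c}$ at all profiles. For all sufficiently large $n$, this integer is*
$$1+\lceil V/\tau\rceil\ \text{ for shared implementations},\qquad \lceil V/4\tau\rceil\ \text{ for unrestricted ones}.$$
*Both lower bounds use libraries whose size does not depend on $n$. For even $n$, the second holds on the balanced profile.*

The statement fails for $c<1$, where shared BAA already has quantile zero for large $n$ (Appendix D.2).

## 6 RELATED WORK

Sadi et al. (2026) introduced accuracy auctions. Under regularity assumptions, they bound the expected total payment of regularized linear classifiers by a constant. Gibbs selection with truthful payments builds on McSherry & Talwar (2007) and Huang & Kannan (2012). The closest work is Anonymous (2026), from which we take the model, the payment law (3), the balanced instance, and the question of designing the dependence between payments.

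The accept–reject loop in our shared auction is the Bernoulli race of Dughmi et al. (2017). Their basic exponential race accepts when a Poisson number of coins all succeed. In selective verification, Fotakis et al. (2016) attribute each outcome to a small random tuple of agents. Their Power mechanism uses tuples of bounded length but implements a different selection rule. Their Exponential mechanism implements the Gibbs rule with tuples of Poisson length. Placing a Poisson test in our ticket loop would give a Poisson tail for the payer count. The additions here are the bounded decomposition of Theorem 1 and the matching lower bound.

The equally spaced variables in (7) are systematic sampling (Madow, 1949). Coordinating randomized outcomes through the other bids also appears in the derandomization of auctions (Aggarwal et al., 2005). Eső & Futó (1999) remove revenue risk under Bayesian incentive constraints. Under normalized universal truthfulness, (3) prevents such a redistribution of individual payments.

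## 7 DISCUSSION AND CONCLUSION

For Gibbs selection at temperature proportional to $n$, a bounded number of payers can be guaranteed with one shared classifier. This changes neither expected welfare nor any individual payment law. The optimal worst-case count is known exactly at every temperature, both with and without sharing.

Our exact formulas are worst cases over libraries, and a particular library may allow fewer payers. For two balanced classes under sharing, Corollary 1 leaves an additive logarithmic gap. We also do not determine the optimum for an intermediate number of coordinated classifiers, or whether the $\sqrt\lambda$ term in Theorem 4(a) is needed.

## A QUORUM AUCTIONS

### A.1 Proof of Proposition 1

**Truthfulness.** Fix the seed and raise $b_i$. Accepted tickets stay accepted. A newly accepted ticket must have $i$ in a slot, so its classifier is correct for $i$. The first accepted ticket is therefore either unchanged or replaced by one that is correct for $i$. Correctness is nondecreasing in $b_i$, and critical payments give normalization and universal truthfulness.

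**Payers.** On the first accepted ticket, choose a set $E$ of $J$ endorsing participants whose slots lie in $S$. Dummy slots never endorse, so such a set exists. Let $i\notin E$ and lower $b_i$ to zero. This ticket stays accepted and all earlier tickets stay rejected. The classifier is unchanged, so $p_i=0$ by (2). Hence $N\le J$.

**Selection law.** Condition on the ticket's classifier $h$, and let $X$ be the set of endorsing slots. A slot with report $t$ lies in $X$ with probability $\phi(t)$, independently of the other slots. It contributes the factor
$$\phi(t)+r(1-\phi(t))=r+\theta\phi(t)=e^{(t-V)/T}$$
to $\mathbb E\,r^{m-|X|}$. By (4), the acceptance probability is $e^{(s_b(h)-mV)/T}$. The first accepted classifier thus has law $q_b$. □

If proposals are drawn from a positive prior $\pi$, the same proof gives the law proportional to $\pi(h)e^{s_b(h)/T}$.

### A.2 Proof of Theorem 1

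Let $k=k_m$, and let $D(u)$ be the series in (5).

**Nonnegativity.** We have
$$\log D(u)=\sum_{l\ge1}\frac{(k-1)-(m-1)\theta^l}{l}\,u^l.$$
Every coefficient is nonnegative because $k-1\ge(m-1)\theta\ge(m-1)\theta^l$. Exponentiating gives $d_j\ge0$ for all $j$.

**A coefficient identity.** Substitute $u=y/(1+y)$ in (5). Then $1-u=1/(1+y)$ and $1-\theta u=(1+ry)/(1+y)$. As formal power series,
$$\sum_{j\ge0}d_j\,y^j(1+y)^{m-k-j}=(1+ry)^{m-1}.$$
For $0\le z\le m-k$, comparing coefficients of $y^z$ gives
$$\sum_{j=0}^{z}d_j\binom{m-k-j}{z-j}=\binom{m-1}{z}r^z. \tag{A.1}$$

**Acceptance weights.** Let $\Phi(s)$ be the total weight of the listed quorums that are met by a set $X$ of size $s$. By symmetry, it depends only on $s$. We have $\Phi(0)=r^m$, and we claim that
$$\Phi(s+1)-\Phi(s)=\theta r^{m-1-s}\qquad(0\le s\le m-1). \tag{A.2}$$

If $s\le k-2$, the only newly met quorum is $(s+1,[m])$. Its weight is $\theta r^{m-1-s}$, as required.

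Suppose $s\ge k-1$, and put $z=m-1-s\in[0,m-k]$. Add a slot $i\notin X$ to $X$. Only quorums with $J=k$ can be newly met. One with $|S|=k+j$ is newly met exactly when $i\in S$ and $S$ contains $j$ of the $z$ slots outside $X\cup\{i\}$. For uniform $S$, this has probability
$$\frac{k+j}{m}\cdot\frac{\binom{k+j-1}{j}\binom{m-k-j}{z-j}}{\binom{m-1}{z}}.$$
The second factor is obtained by fixing $S\ni i$ and placing the $z$ outside slots uniformly among the $m-1$ slots other than $i$. Since $(k+j)\binom{k+j-1}{j}=k\binom{k+j}{k}$, multiplying by the weights and summing gives
$$\Phi(s+1)-\Phi(s)=\frac{\theta}{\binom{m-1}{z}}\sum_{j=0}^zd_j\binom{m-k-j}{z-j}=\theta r^z,$$
by (A.1). This proves (A.2).

Because $\theta r^{m-1-s}=r^{m-s-1}-r^{m-s}$, telescoping gives $\Phi(s)=r^{m-s}$. The full set $[m]$ meets every listed quorum, so the weights sum to $\Phi(m)=1$. They therefore define a probability law satisfying (4). □

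### A.3 Computation

A ticket with $J=0$ ends the auction at every profile. Hence at most $e^{mV/T}$ tickets are needed in expectation, which is bounded in $n$ when $T=n\tau$.

At lower temperatures, the same joint law of classifier and payments can be sampled faster. Lowering a report never adds an accepted ticket, so the outcome and payments depend only on the tickets accepted at $b$. These are iid and can be generated directly:

1. Draw $h\sim q_b$.
2. Draw the thresholds independently, with each density multiplied by $r$ above the slot's report and renormalized. By (4), this is their conditional law given acceptance.
3. Draw a quorum conditioned on being met by the endorsing set $X$. This requires a table of $O(m^2)$ probabilities for $(J,|S|,|S\cap X|)$.

For each of the at most $k_m$ possible payers $i$, read tickets until one remains accepted at $(0,b_{-i})$. Each new ticket does so with probability at least $r$, the minimum ratio of the two partition functions. In expectation, at most $1+k_m/r$ tickets are read. For $T\ge V$, the expected number of real arithmetic and sampling operations is polynomial in $n$ and $K$.

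## B LOWER BOUNDS UNDER SHARING

Let $H_m(K_1,K_0)$ be a library with $K_1$ classifiers that are correct exactly for participants $1,\dots,m$, and $K_0$ that are correct for nobody. Its members may differ on inputs outside the auction. When all reports equal $V$, the first $m$ participants have odds
$$\kappa=(K_1/K_0)\,e^{mV/T}.$$
These values are dense in $(0,\infty)$.

### B.1 Proof of Lemma 1

For $Z\subseteq A$, let $f(Z)$ be the common correctness of the members of $A$ after the reports in $Z$ are lowered to zero. It equals each member's own correctness. Lowering the reports one at a time shows that $f$ is nonincreasing in $Z$ for every seed. Its mean is $F_{|Z|}$, where
$$F_z=\frac{\kappa r^z}{1+\kappa r^z}.$$

Let $P$ be the set of payers in $A$. If $i\in P$, then (2) gives $f(\varnothing)=1$ and $f(\{i\})=0$. Thus $f(Z)=0$ whenever $i\in Z$, and
$$\Pr(P\cap Z\ne\varnothing)\le\Pr\big(f(\varnothing)=1,\ f(Z)=0\big)=F_0-F_{|Z|}. \tag{B.1}$$
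By (3), $\Pr(i\in P)=F_0-F_1>0$. Applying (B.1) to $Z=\{i,j\}$ with $i\ne j$ gives
$$\Pr(i,j\in P)\ge2(F_0-F_1)-(F_0-F_2)=F_0-2F_1+F_2.$$

Next,
$$F_z-F_{z+1}=\frac{\kappa r^z\theta}{(1+\kappa r^z)(1+\kappa r^{z+1})},$$
so
$$\frac{F_0-2F_1+F_2}{F_0-F_1}=\theta\,\frac{1-\kappa r}{1+\kappa r^2}\ge\theta(1-2\kappa).$$
Put $x=(m-1)\theta(1-2\kappa)$. Summing over ordered pairs gives
$$\mathbb E[N_A(N_A-1)]\ge x\,\mathbb EN_A.$$
If $N_A<1+x$ almost surely, then $N_A(N_A-1)\le xN_A$, with strict inequality on the positive-probability event $N_A\ge1$. This is a contradiction, and the first claim follows.

For the second claim, let $i\in A$ and put $y=e^{-(V-t)/T}$. Then
$$1-\frac{\alpha_i(t)}{\alpha_i(V)}=\frac{1-y}{1+\kappa y}\ge\frac{1-y}{1+\kappa}.$$
Integrating (3) over $[0,V]$ gives $\mathbb Ep_i\ge F_0(V-T\theta)/(1+\kappa)$. Members of $A$ pay only when $f(\varnothing)=1$, which has probability $F_0$. Conditional on this event, the mean of $R_A$ is at least $m(V-T\theta)/(1+\kappa)$. □

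### B.2 Proof of Theorem 2

Part (a) follows from Proposition 1 and Theorem 1.

For (b), take $H_m(1,K_0)$ with $K_0$ so large that
$$(m-1)\theta(1-2\kappa)>\lceil(m-1)\theta\rceil-1.$$
Lemma 1 with $A=\{1,\dots,m\}$ gives $N>k_m-1$ with positive probability. Since $N$ is an integer, the claim follows. □

### B.3 Proof of Corollary 1

Each classifier is correct for $m$ participants, so Theorem 2(a) gives the upper bound.

Let all reports equal $V$, and let $A$ be one label class. Then $\kappa=1/(K-1)$. For large $K$, the argument of Appendix B.2 gives (i). If $K-1\ge2m\theta$, Lemma 1 gives $N\ge(m-1)\theta$ with positive probability. Rounding up gives (ii).

For (iii), put $\lambda=mV/T\ge1$ and $m'=m-\lceil(T/V)\log\lambda\rceil$. We have $m'\ge1$, because $(T/V)\log\lambda\le m/e$ and $m\ge2$. Let $A$ consist of $m'$ positive participants. Let $A$ and all negative participants report $V$, and let the others report zero. Then $\kappa\le1/\lambda$, and therefore $\kappa(m'-1)\theta\le1$. Also $(m-m')\theta\le\log\lambda+1$. With positive probability, Lemma 1 gives
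$$N\ge1+(m'-1)\theta-2\ge(m-1)\theta-\log\lambda-2\ge k_m-\log\lambda-4.\qquad\square$$

## C SEPARATE DEPLOYMENT

### C.1 Proof of Corollary 2

For the upper bound, run a quorum auction among the members of $I_g$, with $m=|I_g|$ and proposal prior
$$\pi_g(h)\propto\exp\Big(\sum_{j\notin I_g}b_ja_j(h)/T\Big).$$
Generate the proposals from report-independent uniform variables. No member of $I_g$ can affect $\pi_g$, and nobody outside $I_g$ receives this block's classifier. By Appendix A.1, this is an implementation with at most $k_{|I_g|}$ payers in block $g$.

For the lower bound, use $H_n(1,K_0)$ with $K_0$ large and all reports equal to $V$. As in Appendix B.2, Lemma 1 gives $N_{I_g}\ge k_{|I_g|}$ with positive probability for each $g$. These events are independent, so they occur together with positive probability.

Finally, for $s,t\ge1$,
$$k_s+k_t\ge2+\lceil(s+t-2)\theta\rceil\ge k_{s+t},$$
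which gives $\sum_gk_{|I_g|}\ge k_n$. □

### C.2 Proof of Theorem 3

**(a)** The variable $\xi_i$ is uniform on $[0,1)$ and does not depend on $b_i$. Correctness is therefore nondecreasing in $b_i$ and has probability $\alpha_i(b_i)$. The conditional draw gives $h_i\sim q_b$. With critical payments, this is an implementation.

Suppose $p_i>x$. Then $\alpha_i$ is nonconstant, and $i$ is incorrect at report $x$ but correct at report $V$. Hence $\alpha_i(x)\le\xi_i<\alpha_i(V)$. The number $\alpha_i(V)-\xi_i$ lies in $(0,1)$ and is congruent to $U_i$ modulo one, so it equals $U_i$. Consequently,
$$0<U_i\le\alpha_i(V)-\alpha_i(x)\le\tanh\frac{V-x}{4T}.$$
The last step uses $\max_\gamma[\sigma(\gamma+d)-\sigma(\gamma)]=\tanh(d/4)$ for $d \ge 0$. A half-open arc of length $\eta$ contains at most $\lceil n\eta\rceil$ of the points $U_i$. This proves (8).

**(b)** Use $H_n(K_1,K_0)$ with all reports equal to $V$, and let $\kappa\to e^{V/2T}$. By (3), every implementation has
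$$\mathbb EN=n(F_0-F_1)\longrightarrow n\tanh(V/4T).$$
For some such library, $\mathbb EN>\lceil n\tanh(V/4T)\rceil-1$. The claim follows because $N$ is an integer. □

## D AGGREGATE PAYMENT BOUNDS

### D.1 Proof of Theorem 4

**(a), upper bound.** Let $L=\lceil\sqrt{\lambda/2}\,\rceil$ and $w=V/L$. Split each report into layers,
$$b_i^{(l)}=\min\{(b_i-(l-1)w)_+,\,w\},\qquad\sum_{l=1}^Lb_i^{(l)}=b_i.$$
A ticket now has one classifier and $L$ independent quorum tests. Test $l$ is the test of Theorem 1, with cap $w$ in place of $V$, applied to the reports $b^{(l)}$. Its value of $J$ is at most $k'=2+\lambda/L$. The ticket is accepted if every test passes.

By Appendix A.1, a ticket for $h$ is accepted with probability
$$\prod_{l=1}^L e^{(s_{b^{(l)}}(h)-mw)/T}=e^{(s_b(h)-mV)/T}.$$
Almost surely, some ticket has $J=0$ in every layer. The monotonicity argument is unchanged, so we obtain a shared implementation.

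On the first accepted ticket, choose for each $l$ a set $E_l$ of at most $k'$ endorsers that meets quorum $l$. Let $l_i$ be the largest $l$ with $i\in E_l$, or zero if there is none. Lowering $b_i$ to $\min(b_i,l_iw)$ leaves its layers $1,\dots,l_i$ unchanged, and $i$ is not needed in any higher layer. The same ticket still wins, so $p_i\le l_iw$. Therefore
$$R\le w\sum_{l=1}^Ll\,|E_l|\le\frac{Vk'(L+1)}2=V\Big(\frac\lambda2+\frac{\lambda}{2L}+L+1\Big),\qquad N\le Lk'=\lambda+2L.$$
Substituting $\sqrt{\lambda/2}\le L\le\sqrt{\lambda/2}+1$ gives both bounds.

**(a), lower bound.** For $x>0$ we have $x-1+e^{-x}>x^2/2-x^3/6$. Taking $x=V/T$ gives
$$m(V-T\theta)>\frac{V\lambda}{2}\Big(1-\frac V{3T}\Big).$$
Apply Lemma 1 to $H_m(1,K_0)$ with $\kappa$ sufficiently small.

**(b)** Integrating (8) over $x\in[0,V)$ gives
$$R\le V+4nT\log\cosh\frac V{4T}\le V+\frac{nV^2}{8T}.$$
On the balanced profile, $\alpha_i(t)=\sigma((t-V)/T)$. By (3), every implementation has
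$$\mathbb ER=nT\log\cosh\frac V{2T}>\frac{nV^2}{8T}\Big(1-\frac{V^2}{24T^2}\Big),$$
where we used $\log\cosh z>z^2/2-z^4/12$ for $z>0$. For arbitrary $n$, the strict inequality also holds for $H_n(K_1,K_0)$ with $\kappa$ close enough to one, by continuity. A bounded random variable is at least its mean with positive probability. □

### D.2 Proof of Theorem 5

Put $\lambda=V/\tau$. The upper bounds follow from Theorems 2 and 3, since $(n-1)\theta<\lambda$ and $n\tanh(V/4T)<\lambda/4$.

For the lower bounds, use $H_n(K_1,K_0)$ with all reports equal to $V$. The odds $\kappa=(K_1/K_0)e^\lambda$ do not depend on $n$. Define
$$\Gamma(x)=\frac{\kappa e^{-x}}{1+\kappa e^{-x}},\qquad g=-\Gamma'(0)=\frac{\kappa}{(1+\kappa)^2}.$$
Then $F_z=\Gamma(\lambda z/n)$. Every implementation has $\mathbb EN=n(F_0-F_1)\to\lambda g$.

**Unrestricted implementations.** Let $\ell=\lceil\lambda/4\rceil-1$, and fix $\kappa$ so close to one that $\lambda g>\ell$. From $\mathbb EN\le\ell+n\Pr(N>\ell)$, we obtain $\Pr(N>\ell)=\Omega(1/n)$. This exceeds $n^{-c}$ for large $n$. The balanced profile has the same individual payment laws as the case $\kappa=1$, so the argument applies there too.

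**Shared implementations.** Let $\ell=\lceil\lambda\rceil$, and fix $\kappa$ so small that
$$\lambda\,\frac{1-\kappa}{1+\kappa}>\ell-1. \tag{D.1}$$
Let $Z$ contain each participant independently with probability $\varepsilon\in(0,1)$, independently of the seed. Averaging (B.1) over $Z$ gives
$$\mathbb E[1-(1-\varepsilon)^N]\le F_0-\mathbb EF_{|Z|}.$$
The function $j\mapsto1-(1-\varepsilon)^j$ is concave and vanishes at zero. Hence, for $0\le j\le\ell$,
$$j\le C_\varepsilon\,[1-(1-\varepsilon)^j],\qquad C_\varepsilon=\frac{\ell}{1-(1-\varepsilon)^\ell}.$$
Splitting $\mathbb EN$ at $\ell$ now gives
$$n\Pr(N>\ell)\ge n(F_0-F_1)-C_\varepsilon\big(F_0-\mathbb EF_{|Z|}\big). \tag{D.2}$$

The right side does not depend on the implementation. Since $|Z|/n\to\varepsilon$ in probability, it converges as $n\to\infty$ to
$$\lambda g-C_\varepsilon[\Gamma(0)-\Gamma(\lambda\varepsilon)].$$
We have $\Gamma''(0)=g(1-\kappa)/(1+\kappa)$ and $C_\varepsilon=\varepsilon^{-1}\big(1+(\ell-1)\varepsilon/2+O(\varepsilon^2)\big)$. The limit therefore equals
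$$\frac{\lambda g\varepsilon}{2}\Big[\lambda\,\frac{1-\kappa}{1+\kappa}-(\ell-1)\Big]+O(\varepsilon^2).$$
By (D.1), this is positive for a small fixed $\varepsilon$. Thus $\Pr(N>\ell)=\Omega(1/n)$, uniformly over shared implementations, and this exceeds $n^{-c}$ for large $n$. □

**The case $c<1$.** Shared BAA maximizes $s_b(h)+TG_h$, where the $G_h$ are independent standard Gumbel variables. Nobody pays if the winner leads by more than $V$. That event has probability
$$\sum_h\frac{r\,q_b(h)}{1-\theta q_b(h)}\ge r.$$
Hence $\Pr(N>0)\le\theta\le V/(n\tau)$, which is below $n^{-c}$ for large $n$.
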